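# THE THRESHOLD FOR RANDOMNESS IN COT: ZERO-ERROR SAMPLING BEYOND LOGARITHMIC LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer can generate its chain of thought (CoT) greedily or by sampling. At constant depth and precision, with polynomial embedding size, the two methods are known to be equally powerful for chains of $O(\log n)$ steps, where both give $\mathsf{AC}^0$. We show that $\log n$ is the exact threshold. For every $t(n)=\omega(\log n)$ we construct a language that sampling decides with *zero error*, $O(t(n))$ steps and embedding size $O(\log n)$. No deterministic transformer of polynomial embedding size decides it in $O(n^{1-\varepsilon})$ steps, for any $\varepsilon>0$, and this exponent is optimal. The same gap separates zero-error from one-sided error, and one-sided from two-sided error. These results are unconditional. They follow from a lifting theorem that turns promise problems into total languages, and turns any $T$-step transformer for the language, seed by seed, into a decision tree of depth $O(1+T/\log n)$.

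## 1 INTRODUCTION

Intermediate tokens let a transformer carry out more sequential computation than its depth allows. Li et al. (2024) made this precise for constant depth and constant precision: $O(\log n)$ greedy steps stay within $\mathsf{AC}^0$, while polynomially many give $\mathsf{P/poly}$. Anonymous (2027) extended the theory to sampled tokens, through bounded-error classes $\mathsf{BPCoT}[T(n),d(n)]$ with $T(n)$ steps and embedding size $d(n)$. Their Theorem 4.2 states that

$$\mathsf{BPCoT}[\log n,\mathsf{poly}(n)]\subseteq \mathsf{AC}^0. \tag{1}$$

Sampling is therefore useless for logarithmic chains. They show that it also adds nothing to the class of polynomial chains, and ask whether it can substantially shorten the chain for some task.

We determine exactly how far (1) extends. Our main result (Theorem 5.1) is that, for every $t(n)\ge1$ that is not $O(\log n)$,

$$\mathsf{ZPCoT}[t(n),\log n]\not\subseteq\bigcup_{\varepsilon>0}\mathsf{CoT}[n^{1-\varepsilon},\mathsf{poly}(n)], \tag{2}$$

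where $\mathsf{ZPCoT}$ is the zero-error subclass of $\mathsf{BPCoT}$. So $O(\log n)$ sampled steps can always be replaced by one greedy step, whereas $\log n\cdot\log^*n$ sampled steps can require almost $n$. This holds although the sampling transformer never errs and is exponentially narrower. The exponent is optimal, since sampling can always be removed at the cost of a factor $O(n)$.

The main tool is a two-way simulation between transformers and query algorithms (Theorems 4.1 and 4.2). Its directions match up to a factor that may grow arbitrarily slowly. It also separates the different kinds of error, and determines the value of a limited number of coin tosses.

**Related work.** The closest work is Anonymous (2027). Besides (1), it shows that the sensitivity bounds of Chen et al. (2026) hold equally under sampling, so those bounds cannot separate the two modes. The compression bounds of Chattopadhyay & Santhanam (2012) for parity also cover randomized protocols. Nowak et al. (2024) study the distributions generated with unbounded CoT. Xu & Sato (2026) prove a conditional advantage of sampled CoT over latent reasoning for approximate counting. Le et al. (2026) prove a hierarchy for deterministic chains of at least linear length.

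For ordinary decision trees, zero-error randomness saves at most a square root on total functions (Blum & Impagliazzo, 1987). We obtain a larger gap because a forward pass can verify a promise about data that it cannot read. Aaronson et al. (2016) make promise problems total by a different method.

Our proof borrows several ideas. Simulation by decision trees follows the pattern of Raz & McKenzie (1999). Restrictions that keep a few paths of a layered graph alive come from Ajtai (1989) and Beame et al. (1998). Reducing width through disjoint terms goes back to Furst et al. (1984). We use the encoding method of Razborov (1995), decode from a full assignment as in Kelley (2021), and treat many formulas together as in Impagliazzo et al. (2012) and Håstad (2014). Our random renamings and local decoys are inspired by Goldreich et al. (1991) and Hanf (1965). The hard query problem uses the standard adversary for Tseitin formulas (Urquhart, 1987; Lovász et al., 1995).

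## 2 NOTATION AND PRELIMINARIES

Languages are binary and logarithms are in base two. All step bounds are at least $1$ and at most polynomial.

### 2.1 TRANSFORMERS

We use the model of Anonymous (2027). A family $\{\mathsf{TF}_n\}$ has a fixed finite alphabet, constant depth, constant precision and causal softmax attention. Its parameters, including the position encoding, may depend arbitrarily on $n$. It appends tokens until it prints $q_{accept}$ or $q_{reject}$.

A *deterministic* transformer appends the most likely token. A *probabilistic* one samples the token using $O(1)$ bits of a uniform *seed*. The classes $\mathsf{CoT}[T,d]$ and $\mathsf{BPCoT}[T,d]$ allow $O(T(n))$ steps and embedding size $O(d(n))$. The first uses deterministic transformers. The second uses probabilistic ones that are correct with probability above $2/3$ on every input.

Our lower bound uses only the following property of transformers.

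**Fact 2.1** (Li et al., 2024, proof of Theorem 3.1; Anonymous, 2027, Lemma 4.1). Consider a family of polynomial embedding size. Once the seed and the previously generated tokens are fixed, the next token is computed from the input by an unbounded fan-in circuit of constant depth and polynomial size. The depth and the polynomial depend only on the family.

### 2.2 BOOLEAN CIRCUITS AND QUERIES

**Fact 2.2** (Ajtai, 1983; Viola, 2009). There are $\mathsf{AC}^0$ circuits that output the majority bit of any string in which at least $3/5$ of the bits agree.

**Verifiers.** A *verifier* $\Phi$ is a Boolean circuit with $N$ nodes, inputs included, of fan-in and fan-out at most two. Each gate may compute any function of its inputs. A *solution* is the vector $y\in\{0,1\}^N$ of all node values on an accepted input. We assume that solutions exist. A *problem over* $\Phi$ is a Boolean function $f$ on the solutions. A decision tree for $f$ may query any node, and must be correct on solutions only.

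**Query programs.** A *query program* is a sequence of instructions, each producing one bit. An instruction tosses a fair coin, applies a function to at most two earlier bits, or makes a query. A query reads a node index $u$ from specified earlier bits and returns $y_u$, or $0$ if there is no such node. The last bit is the output.

## 3 COMPLEXITY CLASSES WITH RESTRICTED ERROR

**Definition 3.1.** $\mathsf{RCoT}[T,d]$ is defined like $\mathsf{BPCoT}[T,d]$, except that words outside the language are never accepted. In $\mathsf{coRCoT}[T,d]$, words in the language are never rejected. The zero-error class is $\mathsf{ZPCoT}[T,d]=\mathsf{RCoT}[T,d]\cap\mathsf{coRCoT}[T,d]$.

Greedy decoding can be simulated by sampling from point masses (Anonymous, 2027, Theorem 5.1). Hence

$$\mathsf{CoT}[T,d]\subseteq\mathsf{ZPCoT}[T,d]\subseteq\mathsf{RCoT}[T,d]\subseteq\mathsf{BPCoT}[T,d]. \tag{3}$$

We record two standard bounds against which our separations should be measured. The second is the argument of Adleman (1978).

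**Proposition 3.1.** $\mathsf{AC}^0\subseteq\mathsf{CoT}[1,\mathsf{poly}(n)]$, and $\mathsf{BPCoT}[T,\mathsf{poly}(n)]\subseteq\mathsf{CoT}[nT,\mathsf{poly}(n)]$.

*Proof Sketch.* A wide transformer can evaluate an $\mathsf{AC}^0$ function of its tape at each step. It can therefore simulate $O(n)$ well-chosen seeds in turn. Appendix A.3 gives the details. □

## 4 LIFTING DECISION TREES TO COT

### 4.1 AN ENCODING THAT CAN BE VERIFIED WITHOUT BEING READ

Fix a verifier $\Phi$, an integer $k\ge1$ and a power of two $W\ge2$. The numbers $0,\dots,W-2$ are called *names*. A *cell* is a pair $(u,j)$, where the *column* $u$ is a node of $\Phi$ and the *level* $j$ lies in $\{0,\dots,k\}$.

We say that $(\Phi,k,W)$ *fits* $n$ if $8N(k+1)W\log W\le n$. A word $X\in\{0,1\}^n$ is then read as the following tables, each indexed by names:

- a table $V_{u,j}$, pointing from $(u,j-1)$ to $(u,j)$, for each node $u$ and $1\le j\le k$;
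- a table $H_{u,u',j}$, pointing from $(u,j)$ to $(u',j)$, for each gate $u$, input $u'$ of $u$, and $0\le j\le k$;
- a table $\lambda_u$ of one-bit labels, for each node $u$.

An entry of $V$ or $H$ has $\log W$ bits and is a name or the symbol $\bot$. By convention these tables map $\bot$ to $\bot$. The tables occupy a prefix of at most $n/2$ bits, and the remaining bits are ignored.

**Definition 4.1.** The word $X$ is *valid* if the following hold for all indices and all names $a$.

1. $V_{u,j}(a)\ne\bot$.
2. $H_{u,u',0}(0)=0$.
3. $H_{u,u',j}(V_{u,j}(a))=V_{u',j}(H_{u,u',j-1}(a))$.
4. If $H_{u,u',k}(a)\ne\bot$ for every input $u'$ of a gate $u$, then $\lambda_u(a)$ is the value of that gate on the bits $\lambda_{u'}(H_{u,u',k}(a))$.
5. The output node $u$ has $\lambda_u(a)=1$.

For valid $X$, put $a_{u,0}=0$ and $a_{u,j}=V_{u,j}(a_{u,j-1})$, and define $\mathrm{dec}(X)_u=\lambda_u(a_{u,k})$. Conditions 1–3 give $H_{u,u',j}(a_{u,j})=a_{u',j}$, by induction on $j$. Conditions 4 and 5 then show that $\mathrm{dec}(X)$ is a solution.

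The *lift* of a problem $f$ is the set of valid words $X$ with $f(\mathrm{dec}(X))=1$. Membership in the lift is defined for every word, with no promise.

### 4.2 FROM QUERY PROGRAMS TO TRANSFORMERS

**Theorem 4.1.** *Let $(\Phi,k,W)$ fit $n$. Consider a query program with $S\le\mathsf{poly}(n)$ instructions, of which $Q$ are queries. There is a probabilistic transformer with embedding size $O(\log n)$ and $O(S+Qk\log n)$ steps that rejects every invalid word, and accepts a valid word $X$ with exactly the probability that the program outputs $1$ on $\mathrm{dec}(X)$. Its depth and precision are absolute constants, and its only random steps are the program's coin tosses.*

*Proof Sketch.* Each validity condition involves a constant number of table entries. The unused input positions check these conditions in parallel. A query is answered by writing out $k$ pointers. The construction is in Appendix A. □

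### 4.3 FROM TRANSFORMERS TO DECISION TREES

**Theorem 4.2.** *Let $\{\mathsf{TF}_n\}$ be a deterministic or probabilistic family with polynomial embedding size and at most $T(n)$ steps, and let $\delta>0$. There is a constant $c$ such that the following holds for all large $n$ and all $(\Phi,k,W)$ that fit $n$ with $k\ge c$ and $W\ge n^\delta$.*

*There are valid words $X_y$, one for each solution $y$, with $\mathrm{dec}(X_y)=y$. For every seed, a decision tree of depth at most $c(1+T(n)/\log n)$ maps each solution $y$ to the entire CoT that $\mathsf{TF}_n$ generates on $X_y$ with that seed.*

*Proof Sketch.* We hide $y$ among many small fragments of solutions, and assign names independently at every cell. A term involving few entries that could be satisfied on $y$ could also be satisfied on a fragment. This lets us simplify the circuit for each block of $\log n$ tokens to a tree of constant depth. When simplification is obstructed, we query a constant number of bits of $y$. The probability of $q$ obstructions decays like $n^{-q}$. So $q=O(1+T/\log n)$ suffices for a union bound over all seeds and chains. Appendix B contains the full proof. □

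The words $X_y$ do not depend on the seed, and the simulation is exact. It therefore preserves both the kind of error and the amount of randomness.

## 5 RELATIONS BETWEEN COT, ZPCOT AND BPCOT

**Lemma 5.1.** For every large power of two $D$, there are problems $f_D$ and $f'_D$ over verifiers of size $D(\log D)^{O(1)}$ with the following properties.

(a) The verifier of $f_D$ has nodes $I_b(x)$ for $b\in\{0,1\}$ and $0\le x<4D$. If $f_D(y)=b$, then more than $3D$ of the $I_b(x)$ equal $1$, and all $I_{1-b}(x)$ equal $0$. Every decision tree for $f_D$ has depth $\Omega(D/\log D)$.

(b) The verifier of $f'_D$ has nodes $I(x)$ for $0\le x<4D$. More than $3D$ of them equal $1$ if $f'_D(y)=1$, and none does otherwise. There is a solution $y^0$ with $f'_D(y^0)=0$ such that, on any set of fewer than $D/2$ nodes, $y^0$ agrees with some solution of value $1$.

*Proof Sketch.* The nodes indicate where polynomials of degree below $D$ are nonzero. In (a), a flow on the hypercube certifies that one of two polynomials is nonzero, and a few queries cannot reveal which one. The proof is in Appendix C. □

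We number these nodes so that their indices are $(b,x)$, respectively $x$, in binary.

**Theorem 5.1.** *If $t(n)$ is not $O(\log n)$, then there is a language $\mathcal L\in\mathsf{ZPCoT}[t(n),\log n]$ such that $\mathcal L\notin\mathsf{CoT}[n^{1-\varepsilon},\mathsf{poly}(n)]$ for every $\varepsilon\in(0,1)$.*

*Proof.* Choose lengths $n_1<n_2<\cdots$ along which $t(n)/\log n\to\infty$. Choose integers $e_1,e_2,\ldots\ge2$ among which every integer $e\ge2$ occurs infinitely often. For $n=n_j$, set

$$k=\max\{1,\lfloor\min(t(n)/\log n,\ \log n)\rfloor\},$$

and let $W$ be the least power of two that is at least $n^{1/e_j}$. Take the largest $D$ for which the verifier of $f_D$, with these $k$ and $W$, fits $n$. The words of $\mathcal L$ of length $n$ form the lift of $f_D$. At other lengths, or if no $D$ fits, $\mathcal L$ has no words. For fixed $e$, along the lengths with $e_j=e$, we have $k\to\infty$ and

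$$D\ge n^{1-1/e}/(\log n)^{O(1)}. \tag{4}$$

Consider the program that picks $x$ uniformly and outputs $I_1(x)$. It never accepts a solution of value $0$, and accepts one of value $1$ with probability above $3/4$. The program that outputs $1-I_0(x)$ has the complementary guarantee. Each has $O(\log n)$ instructions and one query. Theorem 4.1 implements them in $O(k\log n)=O(t(n))$ steps, so $\mathcal L\in\mathsf{ZPCoT}[t(n),\log n]$.

Suppose that a deterministic family of polynomial embedding size decides $\mathcal L$ in $O(n^{1-\varepsilon})$ steps. Fix $e>1/\varepsilon$ and apply Theorem 4.2 with $\delta=1/e$. At large lengths with $e_j=e$, we obtain a decision tree for $f_D$ of depth $O(n^{1-\varepsilon})$. This contradicts Lemma 5.1(a) and (4). □

By Proposition 3.1, the same language lies in $\mathsf{CoT}[n\,t(n),\mathsf{poly}(n)]$. The exponent is thus optimal for $t(n)=n^{o(1)}$. We also obtain a converse to (1).

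**Corollary 5.1.** Let $T(n)\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$. The following are equivalent:

1. $T(n)=O(\log n)$;
2. $\mathsf{BPCoT}[T,\mathsf{poly}(n)]\subseteq\mathsf{AC}^0$;
3. $\mathsf{BPCoT}[T,\mathsf{poly}(n)]=\mathsf{CoT}[T,\mathsf{poly}(n)]$;
4. $\mathsf{ZPCoT}[T,\log n]\subseteq\mathsf{CoT}[n^{1-\varepsilon},\mathsf{poly}(n)]$.

*Proof.* Each statement implies the next, by (1), Proposition 3.1 and (3). The last implies the first by Theorem 5.1. □

The other two inclusions in (3) have the same gap.

**Theorem 5.2.** *If $t(n)$ is not $O(\log n)$, then for every $\varepsilon\in(0,1)$,*

$$\mathsf{RCoT}[t,\log n]\not\subseteq\mathsf{ZPCoT}[n^{1-\varepsilon},\mathsf{poly}(n)],\qquad \mathsf{BPCoT}[t,\log n]\not\subseteq\mathsf{RCoT}[n^{1-\varepsilon},\mathsf{poly}(n)].$$

*Proof.* Build $\mathcal L'$ from $f'_D$ as above. Querying a random $I(x)$ shows that $\mathcal L'\in\mathsf{RCoT}[t,\log n]$.

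Suppose that $\mathcal L'\in\mathsf{coRCoT}[n^{1-\varepsilon},\mathsf{poly}(n)]$. Fix $e>1/\varepsilon$ and apply Theorem 4.2 at a large length with $e_j=e$. Some seed rejects $X_{y^0}$. By (4), its decision tree queries fewer than $D/2$ nodes. By Lemma 5.1(b), the same seed rejects some $X_y\in\mathcal L'$, a contradiction. This proves the first claim. The second follows by complementing $\mathcal L'$ and exchanging the two decision symbols. □

Finally, say that a transformer *uses $\kappa$ coins* if it starts by printing $\kappa$ uniform bits, and all its later distributions are point masses.

**Theorem 5.3.** *Let $\mathcal L$ be the language of Theorem 5.1 for $t(n)=\log^2n$, and let $0<\alpha<1$. With $\lfloor\alpha\log n\rfloor$ coins, $\mathcal L$ can be decided with bounded error in $O(n^{1-\alpha}\log n)$ steps and embedding size $O(\log n)$. For $0<\varepsilon<1-\alpha$, it cannot be so decided in $O(n^{1-\alpha-\varepsilon})$ steps with any polynomial embedding size.*

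*Proof.* Let $\kappa=\lfloor\alpha\log n\rfloor$. Split the $4D$ values of $x$ into $\min(2^\kappa,4D)$ equal groups by their leading bits. Output the disjunction of $I_1(x)$ over a random group. On a solution of value $1$, fewer than a quarter of the groups contain only zeros. Since $Dk\le n$, Theorem 4.1 gives the upper bound.

For the lower bound, take one tree from Theorem 4.2 for each coin outcome, and output the majority decision. This computes $f_D$ with $O(n^{1-\varepsilon})$ queries, contradicting Lemma 5.1(a) and (4) as before. □

## 6 CONCLUSIONS

Sampling starts to help exactly when the chain exceeds logarithmic length. Just beyond that point it can save a factor $n^{1-\varepsilon}$, without error and with logarithmic embedding size. This settles the complexity-theoretic form of the question of Anonymous (2027).

Our languages are designed for the proof, so their request for a practically useful task remains open. The lower bound depends on Fact 2.1 and does not cover logarithmic precision. It would also be interesting to determine the lower-order factors in the cost of derandomization.

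## A TRANSFORMER CONSTRUCTIONS

### A.1 PRIMITIVES

The following are variants of gadgets of Li et al. (2024) and Anonymous (2027). We use the arithmetic in Appendix B of the latter. Sums are rounded from left to right and saturate at $B^+$ and $B^-=-B^+$. We have $\exp(B^+)=B^+$ and $\exp(B^-)=0$, and division by zero returns zero. Fix a precision at which these identities hold and $1/2$, $1$ and $2$ are representable.

Each operation writes into fresh coordinates, which are initially zero. Unused sublayers have zero weights. The position encoding may supply arbitrary bits at each position.

**Local circuits.** A feed-forward layer computes a NOR gate as $\mathrm{relu}(-\sum_i x_i+1)$. This remains correct under rounding whenever every $x_i$ is $0$ or at least $1$. So a constant-depth circuit with $b$ gates can be evaluated at every position, using $O(1)$ layers and $O(b)$ coordinates.

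**Lookups.** Suppose that every position holds a request, a key and a value, each of at most $b$ bits. A *lookup* gives position $i$ the bitwise OR of the values at all positions $j\le i$ whose key equals its request. It takes $O(1)$ layers and $O(b)$ coordinates, as follows.

Let the attention score begin with the summand $B^+$. For each request bit $x$ and corresponding key bit $z$, append the summands $x\cdot B^-(1-z)$ and $(1-x)\cdot B^-z$, each twice. The score is $B^+$ on a match and $B^-$ otherwise. The softmax denominator is $B^+$ or $0$, so matching positions get weight $1$ and all others get weight $0$. Each output coordinate is $0$ if the OR is $0$, and at least $1$ otherwise. Two NOR gates turn it into a bit.

**Printing.** Suppose that a local circuit marks each token as allowed or forbidden. The output layer gives logit $0$ to allowed tokens and $B^-$ to forbidden ones. Allowing one token gives a point mass. Allowing exactly the tokens $0$ and $1$ gives a fair coin.

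### A.2 PROOF OF THEOREM 4.1

Divide the tape into *registers* of $O(\log n)$ bits, at positions fixed in advance. Each register has an $O(\log n)$-bit identifier. Every table entry is a register, identified by concatenating the kind of table, its indices and the name.

Each position uses its register's identifier as its key. Its value contains its own token bit in the coordinate given by its offset in the register, and zeros elsewhere. One lookup then reads any completed register from its identifier. It returns zeros if there is no such register.

Definition 4.1 has at most $4N(k+1)W\le n/2$ instances. Assign them to distinct input positions after the tables, by means of the position encoding. Each instance requires a constant number of successive lookups, along with equality tests and selections on $O(\log n)$ bits. These include the tests for $\bot$. One more lookup, with a common key, takes the OR of all failure bits. Every position from $n$ onward now knows whether the input is valid.

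The position encoding also specifies what each generation step does. A coin instruction prints a fair bit. A gate instruction reads at most two one-bit registers and prints the result. A query first copies the index $u$ into a fresh register. It then writes $a_{u,1},\dots,a_{u,k}$ into $k$ further registers. Each bit of $a_{u,j}$ takes one step, in which three lookups read $u$, $a_{u,j-1}$ and $V_{u,j}(a_{u,j-1})$. Finally it prints $\lambda_u(a_{u,k})$. A query thus takes $O(k\log n)$ steps.

There are constantly many kinds of step. The layers compute all of them, and the position encoding selects the appropriate result. The last step accepts exactly when the input is valid and the program's output is $1$. □

### A.3 PROOF OF PROPOSITION 3.1

With polynomial embedding size, each position can offer its token in coordinates reserved for it. One lookup with a common key collects the whole tape. A local circuit can then print any $\mathsf{AC}^0$ function of the tape, and the function may depend on the step. This gives the first inclusion.

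For the second, Hoeffding's inequality and a union bound over inputs give $O(n)$ seeds such that, on every input, at least $3/5$ of them produce the correct answer. Write out their chains in turn, padded to equal length, with tokens encoded in binary. Each bit is an $\mathsf{AC}^0$ function of the tape, since the circuits behind Fact 2.1 simulate the forward pass on the whole tape. Fact 2.2 gives the final answer. □

## B PROOF OF THEOREM 4.2

The proof uses constants $h$, $R$ and $\delta/2=\delta_0>\delta_1>\dots>\delta_h>0$, chosen in Section B.3. They depend only on the transformer family and $\delta$. Put $m_i=\lfloor n^{\delta_i}\rfloor$, and assume that $k\ge h$ and $n$ is large.

### B.1 THE WORDS $X_y$

Distances between columns refer to the undirected graph of $\Phi$, which has degree at most four. Two cells are *adjacent* if they lie at consecutive levels of one column, or at the same level of adjacent columns. A cell has at most six neighbors.

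A *type* is a pair $(S,z)$, where $S$ is a nonempty connected set of at most $R$ nodes, and $z$ is the restriction to $S$ of some solution. Each node belongs to at most $\beta$ types, where $\beta$ depends only on $R$.

A *sheet* covers a set of columns and carries one label in each. Fix a reference solution $y^\circ$. We use three kinds of sheet.

- The *true sheet* $*$ covers all columns. Its labels are the solution $y$ being encoded.
- Each type $(S,z)$ has $m_0$ *decoys*, which cover $S$ and carry the labels $z$.
- A *filler* covers a single column $u$ and carries $y^\circ_u$. We add fillers until exactly $W-1$ sheets cover each column. This is possible because $1+\beta m_0\le W-1$.

A *naming* $g$ assigns to each cell $v$ a bijection $g_v$ from the names to the sheets covering its column. We require $g_v(0)=*$ at level $0$. A *slot* is a pair $(v,a)$ of a cell and a name, and it *holds* the sheet $g_v(a)$.

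There are at most seven *probes* at a slot $(v,a)$. For each neighbor $v'$ of $v$, one probe returns the name of $g_v(a)$ at $v'$, or $\bot$ if the sheet does not cover that column. If $v$ is at level $k$, another probe returns the sheet's label in the column of $v$.

Let $X(g,y)$ be the word whose table entries are the answers to the corresponding probes, with unused bits set to $0$. This word is valid. Condition 1 holds because sheets cover whole columns, and condition 2 because $*$ has name $0$ at level $0$. The two sides of condition 3 name the same sheet, or are both $\bot$. Conditions 4 and 5 hold because the labels of each sheet are part of a solution. The vertical pointers from name $0$ follow $*$, so $\mathrm{dec}(X(g,y))=y$. We will set $X_y=X(g,y)$ for one suitable $g$.

An *atom* asserts that a probe has a particular answer. Its slots are the probed slot $(v,a)$ and, if the answer is a name $b$ at $v'$, also $(v',b)$. In that case it asserts $g_v(a)=g_{v'}(b)$. Two properties follow.

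**(P1)** The truth of an atom depends only on the sheets held by its slots and, for a label probe on $*$ in column $u$, on $y_u$.

**(P2)** The answers to all probes at a slot decide every atom containing that slot.

A *term* is a conjunction of atoms. A *list of width $r$* is a finite sequence of terms with at most $r$ atoms each, ending with the empty term, together with a value for each term. Its value under $(g,y)$ is that of its first true term. A *probe tree* is a decision tree that makes probes.

### B.2 SIMPLIFYING A LIST

Let $U_0$ consist of $*$ and all decoys. For $1\le i\le h$, form $U_i$ by keeping $*$ and, independently for each type, a uniform subset of $m_i$ of its $m_{i-1}$ decoys in $U_{i-1}$.

Fix $g$ and $i$. A slot is *live* if its sheet is in $U_i$. The *restriction* $\rho_i$ records $U_i$ and the sheets held by all non-live slots. A *completion* of $\rho_i$ is a pair $(g',y')$, where $g'$ is a naming that agrees with $g$ on the non-live slots and $y'$ is any solution. All completions have the same live slots. A term is *feasible* if some completion satisfies it. Since $*\in U_i$, we get the following from (P1).

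**(P3)** In a feasible term, each atom has only live slots or only non-live slots. Atoms of the second kind are true under every completion.

Let $J$ be a set of columns, and let $Z$ be the set of cells whose column is in $J$ or whose level is below $i$. A term is *admissible* if none of its slots is in a cell of $Z$.

Given an integer $s$, we *scan* a list by selecting terms $C_1,C_2,\dots$ in turn. The term $C_j$ is the first admissible feasible term that contains no live slot of $C_1,\dots,C_{j-1}$. It exists because the empty term qualifies. We stop if $C_j$ has no live slots. If $C_1,\dots,C_s$ all have live slots, we stop and call them an *obstruction*.

**Lemma B.1.** If a list of width $r\ge1$ has no obstruction, it can be replaced by a probe tree of depth at most $14rs$, with lists of width $r-1$ at its leaves, that has the same value under $(g,y)$. The construction uses only $\rho_i$, the bijections $g_v$ for $v$ in or adjacent to $Z$, and the bits $y_u$ for $u\in J$.

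*Proof.* Suppose that the scan stops at $C_j$. By (P3), $C_j$ is true under $(g,y)$. Replace it by the empty term, and delete all later terms and all infeasible terms.

Let the tree make every probe at the live slots of $C_1,\dots,C_{j-1}$. There are at most $2rs$ such slots, so the depth is at most $14rs$.

Each remaining term before $C_j$ contains one of these slots or is inadmissible. In the first case, one of its atoms is decided at each leaf, by (P2). (Leaves with inconsistent answers may be treated arbitrarily.) In the second case, an atom with a slot in $Z$ is decided by the stated information, by (P1). Here we use $i\le k$, which ensures that a label probe in $Z$ lies in a column of $J$.

At each leaf, delete the terms with an atom decided to be false, and remove the decided atoms from the others. The width drops to at most $r-1$. □

### B.3 THE DECISION TREE

Fix $g$, the sets $U_i$, and a seed. Pad every chain to $T=T(n)$ tokens by repeating its decision symbol, and divide it into blocks of at most $\lceil\log n\rceil$ tokens. The decision tree computes the blocks in order.

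Given the earlier blocks, there are polynomially many candidates $\sigma$ for the next one. For each candidate, a circuit $G_\sigma$ checks in parallel that every token of $\sigma$ follows from the input and the preceding tokens. Exactly one $G_\sigma$ accepts. By Fact 2.1, these circuits have constant depth and polynomial total size. We take them to be layered circuits of NOR gates, with the same depth for every block. A final *selector* gate returns the accepted $\sigma$.

We replace the gates by probe trees, one layer at a time, preserving their values under $(g,y)$. Input bits have probe trees of depth at most $1$. Suppose that the children of a gate have trees of depth at most $r$. List, as terms, the branches on which a child outputs $1$. Give them the value $0$ for a NOR gate, or the child's $\sigma$ for the selector. Append the empty term, with value $1$ for a NOR gate and any value for the selector. This expresses the gate as a list of width $r$.

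We then perform $r$ *rounds*. Each applies Lemma B.1 to all current lists of the layer, and passes the lists at the leaves to the next round. Lists of width $0$ are constants, so the result is a probe tree for each gate.

**Constants.** Number the rounds for one block $1,\dots,h$. Let $r_i$ be the width bound in round $i$. Let $n^{c_i}$ bound the number of blocks times the number of lists that can reach round $i$ in one block. In round $i$ we use $\rho_i$ and $s=s_i$, where

$$\delta_i=\frac{\delta_{i-1}}{4r_i+3},\qquad s_i=\left\lceil\frac{2(c_i+2)}{\delta_{i-1}}\right\rceil. \tag{5}$$

Round $i$ adds at most $14r_is_i$ to the depth of a tree. Since a probe has at most $n$ answers, it multiplies the number of lists by at most $n^{14r_is_i}$. Thus $r_i$ and $c_i$ are determined by the family and the constants of earlier rounds. There are constantly many layers, so $h$ is a constant. We finally set $R=2\max_i r_i$. No earlier choice depends on $R$ or $\beta$.

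**Rounds.** The tree maintains sets of columns $J_1,\dots,J_h$. They start empty and are *kept from one block to the next*. Put $J_0=\emptyset$. Let $Z_i$ be the set of cells with column in $J_i$ or level below $i$. Round $i$ has three steps.

1. Add to $J_i$ all columns within distance $1$ of $J_{i-1}$.
2. While some list has an obstruction with respect to $\rho_i$, $Z_i$ and $s_i$, take the first such list. Add to $J_i$ all columns within distance $R$ of the columns of the obstruction's live slots. We call this a *repair*.
3. Query all $y_u$ with $u\in J_i$ that have not yet been queried. Apply Lemma B.1 to every list.

Step 2 terminates because each repair enlarges $J_i$. After round $h$, we evaluate the selector's probe tree. It has constant depth, and each probe needs at most one query to $y$, since $g$ is fixed.

This procedure accesses $y$ only through queries, and it always computes the correct chain. It remains to bound the number of queries.

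Count the repairs of each round cumulatively over all blocks. Every column of $J_i$ is within distance $R+i$ of a live slot of an obstruction repaired in some round $j\le i$. Put $K=2h\,5^{R+h}\max_j r_js_j$. If each of the rounds $1,\dots,i$ makes fewer than $q$ repairs, then

$$|J_i|\le Kq. \tag{6}$$

### B.4 FEW REPAIRS ARE NEEDED

Choose a constant $\gamma$ such that there are at most $2^{\gamma T}$ pairs of a seed and a chain. Put $q=1+\lceil\gamma T/\log n\rceil$.

**Lemma B.2.** Choose $g$ uniformly and independently of $U_1,\dots,U_h$. With probability at least $1-h/n$, every round makes fewer than $q$ repairs, simultaneously for all seeds and all solutions.

*Proof.* Let $E_i$ be the event that, for some seed and solution, round $i$ makes at least $q$ repairs while each earlier round makes fewer than $q$. It suffices to show $\Pr[E_i]\le1/n$.

Write $r=r_i$ and $s=s_i$. Liveness refers to $\rho_i$. Given an outcome in $E_i$, fix a witnessing run and consider its first $q$ repairs in round $i$. We encode $g$ by another naming $g^\dagger$ and some advice.

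**Planting the obstructions.** Consider one repair, with terms $C_1,\dots,C_s$. For each term, fix a completion $(g',y')$ satisfying it. Join two live slots of the term if they occur in a common atom, and call the connected components *pieces*. Under $g'$, all slots of a piece hold the same sheet of $U_i$. In particular, a piece has at most one slot in each cell.

If that sheet is a decoy, assign its type to the piece. If it is $*$, assign the type $(S,y'|_S)$, where $S$ is the set of columns of the piece. This set is connected and has at most $2r\le R$ nodes, and in this case no atom of the piece has answer $\bot$. In either case, all atoms of the piece are true whenever its slots hold a common decoy of the assigned type.

The repair has at most $2rs\le m_i$ pieces, and they are disjoint. Choose distinct target decoys in $U_i$ for them, of the assigned types. Visit their slots in a fixed order. At each slot, exchange its sheet with that of the slot in the same cell that holds its target. No exchange disturbs a slot already placed, because slots in one cell have distinct targets.

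Do this for all $q$ repairs, and call the result $g^\dagger$. The exchanges affect only live slots and avoid level $0$. By step 2, the columns of live slots from different repairs are more than $R$ apart. So the repairs do not interfere with each other, and no type meets those columns for two different repairs. Together with (P3), this shows that $(g^\dagger,y^\circ)$ is a completion of $\rho_i$ satisfying all $qs$ terms.

**The advice.** It contains the seed and the chain. It also contains the bits $y_u$ for $u\in J_{i-1}$, in the order in which rounds $1,\dots,i-1$ first use them. By (6), these can be padded to $Kq$ bits. For each repair, the advice further specifies:

- the block and the list, with at most $n^{c_i}$ possibilities;
- which slots of its $s$ terms are live, with at most $2^{2rs}$ possibilities;
- for each exchange, the sheet that the visited slot held just before it, given by its rank among the sheets of $U_i$ covering that column, with at most $(1+\beta m_i)^{2rs}$ possibilities in total.

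**The decoder.** It receives a naming, the advice, and $U_1,\dots,U_{i-1}$. The set $U_i$ is hidden and is revealed to it type by type. It aborts if any instruction cannot be carried out.

For each block, the decoder builds the circuits from the seed and the chain. It runs rounds $1,\dots,i-1$ and step 1 of round $i$, using its current naming in place of $g$ and the advised bits in place of $y$. It then handles the repairs that the advice assigns to this block, in order, as follows.

(a) For $j=1,\dots,s$, find the first admissible term of the advised list that is true under the current naming and $y^\circ$, and avoids the live slots of the $j-1$ terms already found. Read its live slots from the advice.

(b) Take the sheet held by the first live slot of each of these terms. Abort unless these are $s$ distinct decoys in $U_{i-1}$ whose types have not been revealed.

(c) Reveal $U_i$ on all types that meet the columns of these terms' live slots. Abort unless the $s$ decoys all belong to $U_i$.

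(d) Undo the exchanges in reverse order, using the advised ranks. Update $J_i$ as in step 2.

After $q$ repairs, the decoder succeeds and outputs its current naming.

**Correctness.** We claim that, given $g^\dagger$ and the correct advice, the decoder follows the witnessing run and outputs $g$. We argue by induction along the run.

The current naming, paired with $y^\circ$, is always a completion of $\rho_i$. Hence it yields the correct $\rho_1,\dots,\rho_{i-1}$. It differs from $g$ only in cells of repairs not yet undone. Those cells lie outside $Z_i$ as it stands after step 1 of the current block, because $Z_i$ only grows. A round $j<i$ reads the naming, beyond $\rho_j$, only in or adjacent to $Z_j$. By step 1 and the condition on levels, those cells lie inside that set $Z_i$. The decoder therefore obtains the correct lists and sets of columns.

In (a), the term $C_j$ is true, since its repair has not yet been undone. Any earlier admissible term that avoids the live slots of $C_1,\dots,C_{j-1}$ is infeasible, by the definition of the scan, and so is false. Thus (a) finds $C_j$. The tests in (b) and (c) pass by the construction of $g^\dagger$. Step (c) reveals all sheets needed to interpret the ranks, so (d) restores $g$ in the cells of this repair. This proves the claim.

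**Counting.** Fix any naming, any advice, and $U_1,\dots,U_{i-1}$. Conditioned on everything revealed so far, $s$ distinct decoys of unrevealed types all belong to $U_i$ with probability at most $(m_i/m_{i-1})^s$. So the decoder succeeds with probability at most $(m_i/m_{i-1})^{sq}$.

For fixed sets $U_j$ and fixed advice, the number of namings that the decoder outputs is at most the number on which it succeeds. Since $g$ is uniform, summing over the advice gives

$$\Pr[E_i]\le 2^{\gamma T+Kq}\left(n^{c_i}\left[4^r(1+\beta m_i)^{2r}\,\frac{m_i}{m_{i-1}}\right]^s\right)^q.$$

The quantity in square brackets is $O(n^{(2r+1)\delta_i-\delta_{i-1}})$. As $(2r+1)/(4r+3)<1/2$, it is at most $n^{-\delta_{i-1}/2}$ for large $n$. By (5), the base of the $q$th power is then at most $n^{-2}$. Also $2^{\gamma T}\le n^{q-1}$ and, for large $n$, $2^{Kq}\le n^q$. Hence $\Pr[E_i]\le1/n$. □

For $n>h$, fix $g,U_1,\dots,U_h$ satisfying the conclusion of Lemma B.2, and set $X_y=X(g,y)$. At the end of each block, $J_1\subseteq\dots\subseteq J_h$. By (6), the tree for any seed makes at most $Kq$ queries in the rounds, and $O(1)$ further queries per block. The total is $O(1+T/\log n)$. Taking $c\ge h$ large enough proves Theorem 4.2. □

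## C PROOF OF LEMMA 5.1

### C.1 THE VERIFIERS

Let $D=2^\ell$, and fix a prime $p$ with $4D<p<8D$. Identify $P\in\mathbb F_p^D$ with the polynomial of degree below $D$ having those coefficients.

Such a polynomial can be evaluated at $0,\dots,4D-1$ with $D(\log D)^{O(1)}$ field operations (von zur Gathen & Gerhard, 2013, Chapter 10). Since the points are fixed, the operations involving the coefficients are only additions and multiplications by constants. Let $\Lambda$ be the set of linear forms in $P$ computed by this circuit, including the coordinates. For large $D$, we have $|\Lambda|\le p^2$.

Index the coordinates by the vertices of the $\ell$-dimensional hypercube, and orient its edges arbitrarily. A *flow* $\varphi$ assigns an element of $\mathbb F_p$ to each edge. Write $\partial\varphi$ for the vector of net outflows, and $\mathbf 1_z$ for the indicator vector of a vertex $z$.

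The verifier of $f_D$ takes $P_0,P_1,w\in\mathbb F_p^D$ and a flow $\varphi$, in binary. It checks that each entry encodes a field element. It evaluates both polynomials and computes $I_b(x)=[P_b(x)\ne0]$. It accepts if, in addition:

1. there is no $x$ with $I_0(x)=I_1(x)=1$;
2. $(\partial\varphi)_z=w_z(P_{0,z}+P_{1,z})-[z=0]$ at every vertex $z$.

Implement each field operation and each individual test by a separate circuit of size $(\log D)^{O(1)}$. Combine the tests with AND gates, and use copy gates to bound the fan-out. The size is $D(\log D)^{O(1)}$. The gates combining the tests equal $1$ on every solution. Consequently:

**(L)** On solutions, each node is a function of $w$, of at most two forms of $\Lambda$ evaluated at $P_0$ and $P_1$, and of the flow on at most $\ell$ edges.

By test 1, the product $P_0P_1$ has $4D$ roots, so one factor is zero. Summing test 2 over $z$ gives $\langle w,P_0+P_1\rangle=1$, so the other factor is nonzero. Let $f_D$ be the index of the nonzero polynomial. That polynomial has fewer than $D$ roots, which gives the claim about the nodes $I_b(x)$.

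### C.2 THE LOWER BOUND IN PART (a)

In the hypercube, every set $A$ of at most $D/2$ vertices has at least $|A|$ boundary edges (Harper, 1964). Suppose that $M<D/4$ edges are removed. Then some component has more than $D/2$ vertices. Otherwise, a union of components would have size between $D/4$ and $D/2$, and hence more than $M$ boundary edges. Call this component the *giant*. By the same inequality, at most $M$ vertices lie outside it.

Consider a decision tree of depth $Q$ with $(\ell+2)Q<D/4$. At most $(|\Lambda|p)^{D/4}<p^D$ vectors are linear combinations of at most $D/4$ forms of $\Lambda$. Fix a vector $w$ that is not one of them.

We answer each query by revealing the data in (L). Every revealed form gets the value $0$ on both polynomials. For the edges, we maintain a flow $\varphi$ with

$$\partial\varphi=\mathbf 1_{z^*}-\mathbf 1_0,$$

where $z^*$ lies in the giant of the graph of unrevealed edges. Initially $\varphi=0$ and $z^*=0$. When new edges are to be revealed, the new giant is contained in the old one. We first move $z^*$ into the new giant, by changing $\varphi$ along a path of previously unrevealed edges. We then reveal the requested values.

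At the leaf, at most $2Q$ forms have been revealed, and at most $\ell Q$ vertices lie outside the giant. By the choice of $w$, it is not in the span of those forms and the coordinates of those vertices. So there is a vector $P$ that is supported on the giant, is annihilated by all revealed forms, and satisfies $\langle w,P\rangle=1$.

The vector $(w_zP_z)_z-\mathbf 1_{z^*}$ is supported on the giant and sums to zero. It therefore equals $\partial\psi$ for a flow $\psi$ supported on a spanning tree of the giant. Then

$$(P,0,w,\varphi+\psi)\qquad\text{and}\qquad(0,P,w,\varphi+\psi)$$

are both accepted by the verifier, and both agree with every answer. Their values under $f_D$ differ, so the tree errs on one of them. Every correct tree thus has depth at least $D/(4(\ell+2))$.

### C.3 PART (b)

The verifier of $f'_D$ takes a single $P\in\mathbb F_p^D$, checks its encoding, and computes $I(x)=[P(x)\ne0]$ as above. It imposes no other test. Let $f'_D=[P\ne0]$, and let $y^0$ be the solution with $P=0$. The claim about the nodes $I(x)$ again follows by counting roots.

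On solutions, each node depends on at most two linear forms in $P$. A set of fewer than $D/2$ nodes therefore depends on fewer than $D$ forms, and some nonzero $P$ is annihilated by all of them. Its solution has value $1$ and agrees with $y^0$ on those nodes. □
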